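\documentclass[final,5p,twocolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\qedblck}{\hfill$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Rem}{\mathcal{R}}

\begin{document}

\begin{frontmatter}

\title{Sample complexity of certified data-driven stabilization of high-dimensional nonlinear systems via Taylor's expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When no basis functions are known, a stabilizer and a region of attraction can be certified by estimating Taylor's expansion near the equilibrium and bounding the remainder. This paper determines how much can be gained by sampling elsewhere or by using other controllers. The data are noise-free, and the prior knowledge consists of dimension-independent bounds on the operator norms of the derivatives, which the plant meets with a factor of two to spare. Suppose that the derivative of order $r+1$ is bounded. For every such plant with $n$ states, a radius certified by $cn^{r+1}$ arbitrarily placed samples is also certified, up to a constant factor and with half the robustness margin, by the local samples that determine the expansion of order $r$. The factor depends only on the linear growth bound of the plant, the overshoot and the margin. If no higher derivative is bounded, the same holds for $ce^{cn}$ samples. For ring networks whose true dynamics are linear, with bounds on all derivatives from the second up to some order, no factor is lost: for small margins the sample complexity is $\Theta(n^{r^*})$, where $r^*$ is the least order at which the expansion succeeds for all network sizes. Finally, for large $n$ and robustly stabilizable plants with at most $n$ inputs, a large radius $R$ costs $n^{\Theta(R)}$ samples under trigonometric-type bounds and $n^{\exp(\Theta(R))}$ samples under analytic bounds.
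\end{abstract}

\end{frontmatter}

\section{Introduction}

A data-driven controller comes with a guarantee when it works for every system that agrees with the data and with the prior knowledge \cite{DePersis2020,Waarde2020}. For nonlinear systems, the prior knowledge is often a list of basis functions \cite{Guo2022poly,Bisoffi2022,DePersis2023}. Guo, De Persis and Tesi \cite{Guo2022} replaced this list by bounds on the derivatives of the vector field. They collect data near the equilibrium, design a stabilizer for the Taylor polynomials compatible with the data, and estimate the region of attraction (RoA) against the worst remainder. Their estimates are conservative, and they leave the enlargement of the certified region as an open problem.

Three things could be responsible for a small certified region: the convex relaxations, the class of controllers, and the decision to take all samples near the equilibrium. The last one looks the most wasteful, because the remainder is largest where no sample is taken. This paper shows that in high dimension it wastes very little.

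\emph{Related works.} A first-order design from local data appears in \cite{DePersis2020}. Martin and Allg\"ower \cite{Martin2021} combined Taylor polynomials at one or several points with sum of squares (SOS) methods, and \cite{Martin2023} surveys this and other representations. Conditions under which a Lyapunov certificate passes from a Taylor truncation to the full system are given in \cite{Hoyos2026}. These are sufficient conditions, so they do not say what another experiment could have certified. Finite-sample guarantees for learned Lyapunov functions are derived in \cite{Boffi2020,Koochakzadeh2026}, and dimension-dependent limits of sampling-based reachability in \cite{Liu2026}. For linear systems, \cite{Tsiamis2022} proves exponential lower bounds caused by noise and poor controllability. The bounds below hold for exact data, and also for fully actuated plants.

The closest mathematical results concern the recovery of functions of many variables. Vyb\'iral \cite{Vybiral2014} obtained upper bounds by recovering a Taylor polynomial from nearby samples, and Lemma~\ref{lem:jet} is a version of that argument. Exponential lower bounds are proved in \cite{Novak2009,Hinrichs2014,Krieg2019} by constructing functions that vanish on the samples, and ridge functions are studied in \cite{Mayer2015}. The exponential case of Proposition~\ref{prop:hide} follows this line of work. Ghorbani \emph{et al.} \cite{Ghorbani2021} showed that rotation-invariant kernel regression, with between $n^{r}$ and $n^{r+1}$ random samples, fits essentially a polynomial of degree $r$. That result concerns the mean square error of a particular family of estimators. To our knowledge, a matching lower bound for arbitrary experiments and arbitrary controllers has not been available.

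\emph{Contributions.} We consider noise-free samples and known bounds on the operator norms of the derivatives, which the plant meets with a factor of two to spare. The closed loop must have a prescribed overshoot and a robustness margin. With $n$ states and $m$ inputs, the expansion of order $r$ is determined by $\binom{n+m+r}{r}-1$ local samples.

The first result (Theorem~\ref{thm:general}) holds for every such nonlinear plant, provided that the derivative of order $r+1$ is bounded. No dataset of $cn^{r+1}$ samples certifies more than a constant times the radius that the local samples certify with half the margin. The constant is independent of the dimension, the order and the derivative bounds. If no higher derivative is bounded, as in \cite{Guo2022}, the comparison extends to $ce^{cn}$ samples. The competing samples may be chosen by someone who already knows the plant.

The second result (Theorem~\ref{thm:ring}) removes the constant for ring networks whose true dynamics are linear, a fact that the designer does not know. When all derivatives from the second up to some order are bounded, the sample complexity for small margins is either superpolynomial or of the order of an integer power of the network size. That integer is the least order at which Taylor's expansion succeeds for all sizes.

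The third result (Theorem~\ref{thm:laws}) gives the cost of enlarging the region for robustly stabilizable plants. For a large radius and a large dimension, the exponent of the dimension grows linearly with the radius under trigonometric-type bounds, and exponentially under analytic bounds.

All three rest on Proposition~\ref{prop:hide}. It shows that a dataset of $cn^{r+1}$ points misses a whole subspace, on which every possible Taylor remainder can be nearly reproduced without changing a sample or violating a derivative bound. The results concern the information in the data. We do not address the cost of computing a controller or the conservatism of SOS relaxations.

Section~\ref{sec:prelim} states the problem. Section~\ref{sec:design} shows what local data certify, and Section~\ref{sec:roa} proves the converse bounds and the three theorems. Section~\ref{sec:example} contains examples, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the appendices.

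\emph{Notation.} The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and for the induced norm of a linear or multilinear map, and $\|\cdot\|_F$ for the Frobenius norm. The $k$th derivative of $g$ is $D^kg$. Integrals $\int\cdot\,dw$ are taken with respect to the uniform probability measure on the unit sphere $\mathbb S^{N-1}\subset\R^N$. The main symbols are collected below.
\medskip

\begin{tabular}{l l}
\hline
$\F$ & Systems allowed by the prior knowledge\\
$\Sigma(\Z)$ & Those that agree with the dataset $\Z$\\
$\Sigma_r$ & Those with the true expansion of order $r$\\
$\Rem_r^{p,q}$, $\omega_r$ & Remainders of order $r$, and their envelope\\
$\Z_r(\tau)$ & Taylor dataset of order $r$ and step $\tau$\\
$R$, $\kappa$, $\mu$ & Radius, overshoot and margin\\
$T^*(R,\mu)$ & Least size of a certifying dataset\\
\hline
\end{tabular}

\section{Problem Formulation and Preliminaries}\label{sec:prelim}

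The unknown plant is
\begin{equation}\label{eq:plant}
\dot x=f(z),\qquad z=(x,u)\in\R^{d},\quad d=n+m,
\end{equation}
with state $x\in\R^n$, input $u\in\R^m$ and $f(0)=0$. The prior knowledge consists of a radius $\varrho>0$ and of numbers $M_2,M_3,\ldots\in(0,\infty]$, none of which depends on the dimension. Let $\F^{p,q}$ be the set of $C^\infty$ maps $g:\R^p\to\R^q$ with $g(0)=0$ and
\begin{equation}\label{eq:prior}
\|D^kg(\zeta)\|\le M_k\quad\text{for all }k\ge2,\ \|\zeta\|\le\varrho .
\end{equation}
Write $\F=\F^{d,n}$ and $\D=\{z\in\R^d:\|z\|\le\varrho\}$. The designer knows only that $f\in\F$. In particular, nothing is known about the linearization. An order $r\ge1$ is \emph{admissible} if $M_{r+1}<\infty$. It is \emph{terminal} if, in addition, $M_k=\infty$ for all $k>r+1$.

\begin{assumption}\label{ass:plant}
The plant satisfies $2f\in\F$, and $\|f(z)\|\le L\|z\|$ on $\D$ for some $L>0$.
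\end{assumption}

A \emph{dataset} of size $T$ is a set $\Z=\{z_1,\dots,z_T\}\subset\D$ at which $\dot x=f(z_i)$ is measured. The systems consistent with it form the set
\[
\Sigma(\Z)=\{g\in\F: g(z_i)=f(z_i),\ i=1,\dots,T\}.
\]
A \emph{controller} is a system
\begin{equation}\label{eq:controller}
\dot\xi=a(\xi,x),\qquad u=b(\xi,x),\qquad \xi(0)=0,
\end{equation}
of any finite dimension, with $a$ and $b$ locally Lipschitz. This includes static, time-varying and adaptive feedback. An overshoot bound $\kappa>1$ is fixed, and all radii satisfy $0<\kappa R<\varrho$.

\begin{definition}[\emph{Certified radius}]\label{def:cert}
Let $\mu\ge0$. A controller \emph{$(R,\mu)$-stabilizes} $g$ if every solution $(x,\xi)$ of \eqref{eq:controller} and
\begin{equation}\label{eq:inclusion}
\|\dot x-g(z)\|\le\mu\|z\|\quad\text{a.e.},
\end{equation}
on an interval $[0,t_1)$ and with $0<\|x(0)\|\le R$, satisfies
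\begin{equation}\label{eq:overshoot}
\|z(t)\|<\kappa\|x(0)\|\quad\text{for all }t,
\end{equation}
is bounded if $t_1<\infty$, and has $z(t)\to0$ if $t_1=\infty$. A dataset $\Z$ \emph{certifies} $(R,\mu)$ if one controller $(R,\mu)$-stabilizes every $g\in\Sigma(\Z)$. The least size of such a dataset is $T^*(R,\mu)$, which may be infinite.
\end{definition}

This is data informativity \cite{Waarde2020} for the property that the ball of radius $R$ lies in the RoA. No Lyapunov function is prescribed. Since $T^*$ is a minimum over all datasets for the given plant, a lower bound on $T^*$ also covers adaptive and randomized experiments.

\begin{problem}[\emph{Sample complexity of RoA certification}]
Determine $T^*(R,\mu)$ for large $n$, and compare it with the number of samples used by Taylor's expansion at the equilibrium.
\end{problem}

\begin{remark}[\emph{Where the margin is needed}]\label{rmk:local}
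Suppose that a controller $(R,\mu)$-stabilizes $g$. Consider a signal with $0<\|x(0)\|\le R$ that satisfies \eqref{eq:controller}, and that satisfies \eqref{eq:inclusion} whenever $\|z\|\le\kappa R$. Then it satisfies \eqref{eq:inclusion} throughout. Indeed, $z(0)$ is determined by $x(0)$ and so obeys \eqref{eq:overshoot}. If $\|z\|$ reached $\kappa R$ for a first time, continuing from that time with $\dot x=g(z)$ would give a solution that violates \eqref{eq:overshoot}. \qedblck
\end{remark}

\subsection{Taylor's expansion}

Let $\Sigma_r$ be the set of $g\in\F$ that have the same Taylor polynomial of order $r$ at the origin as $f$. We say that \emph{the expansion of order $r$ certifies} $(R,\mu)$ if one controller $(R,\mu)$-stabilizes every $g\in\Sigma_r$.

Let $\Rem_r^{p,q}$ consist of the maps in $\F^{p,q}$ whose derivatives of order at most $r$ vanish at the origin. Their size is described by
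\[
\omega_r(t)=\sup\{\phi(t):\phi\in\Rem_r^{1,1}\},\qquad 0\le t\le\varrho .
\]
This function does not depend on the dimension. It uses all the bounds \eqref{eq:prior}, and it can be much smaller than Lagrange's bound $M_{r+1}t^{r+1}/(r+1)!$.

\begin{lemma}\label{lem:remainder}
Let $r$ be admissible. For $\Phi\in\Rem_r^{p,q}$, $\|\zeta\|\le\varrho$ and $0\le k\le r+1$,
\begin{align}
\|\Phi(\zeta)\|&\le\omega_r(\|\zeta\|),\label{eq:env}\\
\|D^k\Phi(\zeta)\|&\le \frac{M_{r+1}\|\zeta\|^{r+1-k}}{(r+1-k)!}.\label{eq:flat}
\end{align}
Moreover, $\omega_r(t)/t^2$ is nondecreasing on $(0,\varrho]$.
\end{lemma}

The proof is given in \ref{app:remainder}.

\subsection{Moments on the sphere}

\begin{lemma}\label{lem:moment}
For matrices $W_1,\dots,W_s\in\R^{p\times N}$,
\[
\int\prod_{i=1}^s\|W_iw\|^2\,dw\le\Big(\frac sN\Big)^{s}\prod_{i=1}^s\|W_i\|_F^2 .
\]
\end{lemma}

This standard estimate is proved in \ref{app:moment}.

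\subsection{Ring networks}

A \emph{ring} of size $N\ge1$ is a spatially invariant system \cite{Bamieh2002}
\begin{equation}\label{eq:ring}
\dot x_i=\sum_{|j|\le j_0}\big(A_jx_{i+j}+B_ju_{i+j}\big),\qquad i\in\mathbb Z/N\mathbb Z,
\end{equation}
where $j_0$ and the matrices $A_j,B_j$ do not depend on $N$. We write it as $\dot x=S_Nz$. Both $n$ and $m$ are proportional to $N$, and Assumption~\ref{ass:plant} holds. The only property that we need is that a large ring nearly contains many copies of a small one.

\begin{lemma}\label{lem:ring}
Given $N_1\ge1$ and $\eta>0$, there is $c_0>0$ such that the following holds for all large $N$. There are orthonormal coordinates $x=(X,x')$ and $u=(U,u')$, in which $X$ and $U$ are matrices with $N'\ge c_0N$ columns, and a matrix $S^\circ$ with $\|S_N-S^\circ\|\le\eta$, such that the $X$-component of $S^\circ z$ is $S_{N_1}\big[\begin{smallmatrix}X\\U\end{smallmatrix}\big]$.
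\end{lemma}

The proof is given in \ref{app:ring}.

\section{Data-driven controller design}\label{sec:design}

For a step $0<\tau\le\varrho/r$, the \emph{Taylor dataset} of order $r$ is
\[
\Z_r(\tau)=\{\tau\alpha:\alpha\in\mathbb Z_{\ge0}^d,\ 1\le\alpha_1+\dots+\alpha_d\le r\}.
\]
It does not depend on the plant, it lies within distance $r\tau$ of the equilibrium, and its size is
\begin{equation}\label{eq:size}
\binom{d+r}{r}-1\le(d+1)^r .
\end{equation}
For a small step it is almost as informative as the expansion itself.

\begin{lemma}\label{lem:jet}
Let Assumption~\ref{ass:plant} hold, let $r$ be admissible and let $\eta>0$. For all small $\tau$, every $g\in\Sigma(\Z_r(\tau))$ satisfies $\|g(z)-g_0(z)\|\le\eta\|z\|$ on $\D$ for some $g_0\in\Sigma_r$.
\end{lemma}

The proof is given in \ref{app:jet}. How small $\tau$ must be depends on the dimension.

\begin{proposition}\label{prop:upper}
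Let Assumption~\ref{ass:plant} hold, let $r$ be admissible and let $\mu>0$.
\begin{itemize}
\item[(i)] If the expansion of order $r$ certifies $(R,\mu)$ and $0\le\mu'<\mu$, then $\Z_r(\tau)$ certifies $(R,\mu')$ for all small $\tau$, with the same controller.
\item[(ii)] If a controller $(R,\mu)$-stabilizes $f$ and
\begin{equation}\label{eq:small}
\omega_r(\kappa R)\le\mu\kappa R/4,
\end{equation}
then $\Z_r(\tau)$ certifies $(R,\mu/2)$ for all small $\tau$, with the same controller.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Apply Lemma~\ref{lem:jet} with $\eta=\mu-\mu'$. On $\D$, the inequality $\|\dot x-g(z)\|\le\mu'\|z\|$ implies $\|\dot x-g_0(z)\|\le\mu\|z\|$. The claim follows from Remark~\ref{rmk:local}.

(ii) If $g\in\Sigma_r$, then $\frac23(g-f)\in\Rem_r^{d,n}$. By Lemma~\ref{lem:remainder}, $\omega_r(t)/t$ is nondecreasing. Hence, for $\|z\|\le\kappa R$,
\[
\|g(z)-f(z)\|\le\tfrac32\omega_r(\|z\|)\le\tfrac38\mu\|z\| .
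\]
By Remark~\ref{rmk:local}, the controller $(R,5\mu/8)$-stabilizes every $g\in\Sigma_r$. Now use (i).
\end{proof}

\section{Limits of region of attraction estimation}\label{sec:roa}

For an admissible order $r$ and $c>0$, define the sample budget
\[
\mathcal B_r(c,N)=\begin{cases}
ce^{cN}&\text{if $r$ is terminal},\\
cN^{r+1}&\text{otherwise}.
\end{cases}
\]

\subsection{Remainders hidden from the data}

In the next statement, one direction $v$ serves all remainders at once. This is needed later because a controller must be chosen before the remainder is.

\begin{proposition}\label{prop:hide}
Let $r$ be admissible, let $p,q\ge1$ and let $\eta>0$. There is $c>0$, depending only on $r,p,q,\eta,\varrho$ and $(M_k)$, with the following property. Let $Z:\R^d\to\R^{p\times N}$ be linear with $\|Z(z)\|_F\le\|z\|$, and let $\Z\subset\D$ have $T\le\mathcal B_r(c,N)$ points. Then there is $v\in\mathbb S^{N-1}$ such that, for every $\Phi\in\Rem_r^{p,q}$, some $h\in\F^{d,q}$ vanishes on $\Z$ and satisfies
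\begin{equation}\label{eq:hide}
\|h(z)-\Phi(Z(z)v)\|\le\eta\|z\|\quad\text{for all }z\in\D .
\end{equation}
The map $h$ depends on $z$ only through $Z(z)$.
\end{proposition}

\begin{proof}
Put $\theta=\eta/(1+M_{r+1}\varrho^r)$. It suffices to find $\tilde h\in(1+\theta)\F^{d,q}$ that vanishes on $\Z$ and satisfies
\begin{equation}\label{eq:tilde}
\|\tilde h(z)-\Phi(Z(z)v)\|\le\theta\|z\|\quad\text{on }\D .
\end{equation}
Indeed, $\|\Phi(Z(z)v)\|\le M_{r+1}\varrho^r\|z\|$ by \eqref{eq:flat}, so $h=\tilde h/(1+\theta)$ satisfies \eqref{eq:hide}. Note also that, for a unit vector $w$, the map $z\mapsto Z(z)w$ is a linear contraction. Composition with it therefore preserves the bounds \eqref{eq:prior}.

\emph{Case 1: $r$ is not terminal.} By \eqref{eq:flat}, the Jacobians of the maps in $\Rem_r^{p,q}$ are uniformly bounded and uniformly Lipschitz on the ball of radius $\varrho$. By the Arzel\`a--Ascoli theorem there are $\Phi_1,\dots,\Phi_J\in\Rem_r^{p,q}$ such that each $\Phi\in\Rem_r^{p,q}$ satisfies, for some $j$,
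\begin{equation}\label{eq:net}
\|\Phi(\zeta)-\Phi_j(\zeta)\|\le\tfrac\theta2\|\zeta\|\quad\text{for }\|\zeta\|\le\varrho .
\end{equation}
The number $J$ does not depend on $d$, $N$ or $\Z$.

We now regard the samples as functions of the direction. Let $\mathcal S$ be the space of continuous functions on $\mathbb S^{N-1}$ spanned by the components of
\[
w\mapsto\Phi_j(Z(z_i)w),\qquad j\le J,\quad i\le T .
\]
Let $(e_l)$ be a basis of $\mathcal S$ that is orthonormal in $L^2(dw)$, and let $K(v,w)=\sum_le_l(v)e_l(w)$. For every $v$ and every $\psi\in\mathcal S$,
\begin{equation}\label{eq:repro}
\begin{aligned}
\int K(v,w)\psi(w)\,dw&=\psi(v),\\
\int K(v,w)^2\,dw&=K(v,v).
\end{aligned}
\end{equation}
Since $\int K(w,w)\,dw=\dim\mathcal S\le qJT$, we can fix $v$ with $K(v,v)\le qJT$. Such averaging of the trace of a projection is classical in lower bounds for linear approximation; see, \emph{e.g.}, \cite{Barron1993}. Define
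\[
\Psi_j(z)=\int K(v,w)\,\Phi_j(Z(z)w)\,dw .
\]
This map is smooth, and \eqref{eq:repro} gives
\begin{equation}\label{eq:interp}
\Psi_j(z_i)=\Phi_j(Z(z_i)v),\qquad i=1,\dots,T .
\end{equation}

We claim that $\Psi_j$ is small together with all its derivatives. Let $z\in\D$ and let $y_1,\dots,y_k\in\R^d$ be unit vectors. For $0\le k\le r+1$, by \eqref{eq:flat}, the derivative of $z\mapsto\Phi_j(Z(z)w)$ in the directions $y_1,\dots,y_k$ has norm at most
\[
M_{r+1}\|Z(z)w\|^{r+1-k}\prod_{l=1}^k\|Z(y_l)w\| .
\]
For $k>r+1$ its norm is at most $M_k\prod_{l=1}^{r+1}\|Z(y_l)w\|$. Each bound contains $r+1$ norms of linear functions of $w$. The Cauchy--Schwarz inequality, \eqref{eq:repro} and Lemma~\ref{lem:moment} therefore yield
\begin{equation}\label{eq:Psi}
\|D^k\Psi_j(z)\|\le\begin{cases}
\gamma M_{r+1}\|z\|^{r+1-k},&k\le r+1,\\
\gamma M_k,&k>r+1,
\end{cases}
\end{equation}
with $\gamma^2=cqJ(r+1)^{r+1}$, because
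\[
K(v,v)\Big(\frac{r+1}{N}\Big)^{r+1}\le\gamma^2 .
\]
Choose $c$ so small that $\gamma\le\theta$, $\gamma M_{r+1}\varrho^r\le\theta/2$, and $\gamma M_{r+1}\varrho^{r+1-k}\le\theta M_k$ for $2\le k\le r$. These are finitely many conditions. By \eqref{eq:Psi} they give $\Psi_j\in\theta\F^{d,q}$ and $\|\Psi_j(z)\|\le\theta\|z\|/2$ on $\D$. In view of \eqref{eq:net} and \eqref{eq:interp}, the map
\[
\tilde h(z)=\Phi_j(Z(z)v)-\Psi_j(z)
\]
has the required properties.

\emph{Case 2: $r$ is terminal.} Fix a smooth $\beta:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $0<\delta<1/e$, set $\chi(\zeta)=\beta(\log\|\zeta\|/\log\delta)$ and $\chi(0)=0$. Then $\chi=0$ for $\|\zeta\|\le\delta^2$, $\chi=1$ for $\|\zeta\|\ge\delta$, and
\[
\|D^l\chi(\zeta)\|\le C\|\zeta\|^{-l}/|\log\delta|,\qquad1\le l\le r+1 .
\]
Leibniz's rule and \eqref{eq:flat} give, for $\|\zeta\|\le\varrho$ and $2\le k\le r+1$,
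\begin{align*}
\|D^k(\chi\Phi)(\zeta)\|&\le M_k+C'/|\log\delta|,\\
\|(\chi\Phi-\Phi)(\zeta)\|&\le M_{r+1}\delta^r\|\zeta\|,
\end{align*}
where $C$ and $C'$ do not depend on $\delta$ or $\Phi$. Higher derivatives are unconstrained. We can thus fix $\delta$ such that $\tilde h(z)=(\chi\Phi)(Z(z)v)$ lies in $(1+\theta)\F^{d,q}$ and satisfies \eqref{eq:tilde}, for all $\Phi$ and all $v$.

It remains to find $v$ with $\|Z(z_i)v\|\le\delta^2$ for every $i$. Put $c_1=\delta^4/(e\varrho^2)$ and $s=\lfloor c_1N\rfloor$. If $s\ge1$, Markov's inequality and Lemma~\ref{lem:moment} show that the set of $v$ violating the $i$th condition has measure at most
\[
\Big(\frac{s\varrho^2}{N\delta^4}\Big)^s\le e^{-s}\le e^{1-c_1N}.
\]
The last bound is trivial if $s=0$. For $c<\min\{c_1,1/e\}$ we have $Te^{1-c_1N}<1$, so a suitable $v$ exists.
\end{proof}

\subsection{General nonlinear systems}

A hidden remainder that is larger than the vector field traps the state in a half-space.

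\begin{proposition}\label{prop:lower}
Let Assumption~\ref{ass:plant} hold and let $r$ be admissible. There is $c>0$, depending only on $r,L,\varrho$ and $(M_k)$, such that
\begin{equation}\label{eq:large}
\omega_r(R)>3\kappa LR
\end{equation}
implies $T^*(R,\mu)>\mathcal B_r(c,n)$ for every $\mu\ge0$.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:hide} with $p=q=1$, $N=n$, $Z(z)=x^\top$ and $\eta=L$. Let $\Z$ have at most $\mathcal B_r(c,n)$ points. Choose $\phi\in\Rem_r^{1,1}$ with $\phi(R)>3\kappa LR$, and take the corresponding $v$ and $h$. Since $2f\in\F$, the system $g=f+\frac12vh$ belongs to $\Sigma(\Z)$. If $v^\top x=R$ and $\|z\|\le\kappa R$, then
\begin{equation}\label{eq:trap}
v^\top g(z)\ge-\kappa LR+\tfrac12\big(\phi(R)-\kappa LR\big)>0 .
\end{equation}
Suppose that a controller $(R,\mu)$-stabilizes $g$. The closed-loop solution of $\dot x=g(z)$ from $x(0)=Rv$ then exists for all times, satisfies $\|z\|<\kappa R$ and converges to zero. At the last time at which $v^\top x=R$ we have $v^\top\dot x\le0$, which contradicts \eqref{eq:trap}.
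\end{proof}

The sufficient condition \eqref{eq:small} and the obstruction \eqref{eq:large} involve the same function $\omega_r$. This leads to the first main result.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass:plant} hold, let $r$ be admissible, let $0<\mu\le L$, and put
\[
\lambda=12\kappa^2L/\mu .
\]
There is $c>0$, depending only on $r,L,\varrho$ and $(M_k)$, with the following property. If some dataset with at most $\mathcal B_r(c,n)$ samples certifies $(R,\mu)$, then the Taylor dataset $\Z_r(\tau)$ certifies $(R/\lambda,\mu/2)$ for all small $\tau$, with the same controller.
\end{theorem}

\begin{proof}
Take $c$ from Proposition~\ref{prop:lower}. That proposition gives $\omega_r(R)\le3\kappa LR$. Since $\kappa/\lambda<1$, Lemma~\ref{lem:remainder} yields
\[
\omega_r\Big(\frac{\kappa R}{\lambda}\Big)\le\frac{\kappa^2}{\lambda^2}\,3\kappa LR=\frac\mu4\cdot\frac{\kappa R}{\lambda}.
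\]
The certified controller $(R/\lambda,\mu)$-stabilizes $f$, because $f$ is consistent with the data. Proposition~\ref{prop:upper}(ii), applied with the radius $R/\lambda$, completes the proof.
\end{proof}

\begin{remark}[\emph{Comparison with \cite{Guo2022}}]
The first-order analysis of \cite{Guo2022} assumes a Lipschitz-type bound on the Jacobian and nothing more. Its counterpart here is the case in which $r=1$ is terminal, and every $g\in\F$ then satisfies \cite[Assumption~2]{Guo2022} with $L_i=M_2$. Theorem~\ref{thm:general} says that $n+m$ local samples are within the factor $\lambda$ of any $ce^{cn}$ samples. The perturbation in Proposition~\ref{prop:lower} depends on $x$ only. The lower bound therefore persists if the plant is known to be input-affine, even with known input vector fields. \qedblck
\end{remark}

\begin{remark}[\emph{Noisy data}]
Allowing for bounded noise only enlarges the set of systems consistent with the same measurements, so the lower bounds remain valid in the worst case. The exponent $r+1$ also persists for probabilistic guarantees. Let a procedure choose $T$ points of $\D$ adaptively, observe $\dot x$ with independent $\mathcal N(0,\sigma^2I)$ noise, and then either return a controller or abstain. Suppose that, for each plant in $\F$, the probability of returning a controller that does not $(R,0)$-stabilize it is at most $1/4$. Suppose also that for $f$ the procedure abstains with probability at most $1/4$.

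Under Assumption~\ref{ass:plant} and \eqref{eq:large}, the argument based on \eqref{eq:trap} shows that no controller works for $g_v=f+\frac12v\phi(v^\top x)$. The laws of the experiment under $f$ and $g_v$ are thus at total variation distance at least $1/2$. Pinsker's inequality and the chain rule for relative entropy give
\[
\frac12\le\frac1{8\sigma^2}\sum_{i=1}^T\mathbb E_f\,\phi(v^\top x_i)^2 ,
\]
where $x_i$ is the state component of $z_i$. Averaging over $v$ with \eqref{eq:flat} and Lemma~\ref{lem:moment} yields $T\ge c\sigma^2n^{r+1}$. \qedblck
\end{remark}

\subsection{Ring networks}

For rings, the factor $\lambda$ can be removed. The trap \eqref{eq:trap} is too crude for this purpose, and there is no formula for the best radius that an expansion certifies. We avoid computing that radius. Instead, we turn a controller certified by data for a large ring into a controller certified by the expansion for a small ring.

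\begin{proposition}\label{prop:reduction}
Let $r$ be admissible and let $0\le\mu'<\mu$. Suppose that, for the ring \eqref{eq:ring} of some size $N_1$, the expansion of order $r$ does not certify $(R,\mu')$. Then there is $c>0$ such that, for all large $N$, the ring of size $N$ has $T^*(R,\mu)>\mathcal B_r(c,N)$.
\end{proposition}

\begin{proof}
Put $\eta=(\mu-\mu')/2$ and use the coordinates of Lemma~\ref{lem:ring}. Orthogonal changes of the state and input coordinates affect neither $\F$ nor Definition~\ref{def:cert}. Let $S_{N_1}$ have size $q\times p$, and let $Z(z)=\big[\begin{smallmatrix}X\\U\end{smallmatrix}\big]\in\R^{p\times N'}$. Let $c'$ be the constant of Proposition~\ref{prop:hide} for these $p,q,\eta$. As $N'\ge c_0N$, there is $c>0$, independent of $N$, with $\mathcal B_r(c,N)\le\mathcal B_r(c',N')$.

Assume that a dataset $\Z$ with at most $\mathcal B_r(c,N)$ points certifies $(R,\mu)$ with a controller $(a,b)$. Let $v\in\mathbb S^{N'-1}$ be given by Proposition~\ref{prop:hide}. Define $E\bar x=(\bar xv^\top,0)$ for $\bar x\in\R^q$, so that $E^\top E=I$ and $E^\top x=Xv$.

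For the small ring, with state $\bar x$ and input $\bar u$, consider the controller
\begin{equation}\label{eq:smallctrl}
\begin{aligned}
\dot\xi&=a(\xi,x),&\xi(0)&=0,\\
\dot x^\perp&=(I-EE^\top)S^\circ z,&x^\perp(0)&=0,\\
\bar u&=Uv,
\end{aligned}
\end{equation}
where $x=E\bar x+x^\perp$, $u=(U,u')=b(\xi,x)$ and $z=(x,u)$. It has the form \eqref{eq:controller}. It runs the given controller together with a model of the rest of the large ring. Since $E^\top x^\perp=0$ at all times, $\bar z=(\bar x,\bar u)$ satisfies
\[
\bar z=Z(z)v,\qquad\|\bar z\|\le\|z\|,\qquad E^\top S^\circ z=S_{N_1}\bar z .
\]

For the small ring, the set $\Sigma_r$ consists of the maps $S_{N_1}\bar z+\Phi(\bar z)$ with $\Phi\in\Rem_r^{p,q}$. Take any such $\Phi$, and any solution of \eqref{eq:smallctrl} and
\[
\dot{\bar x}=S_{N_1}\bar z+\Phi(\bar z)+\bar w,\qquad\|\bar w\|\le\mu'\|\bar z\|,
\]
with $0<\|\bar x(0)\|\le R$. Then $\|x(0)\|=\|\bar x(0)\|$ and
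\[
\dot x=S^\circ z+E\big(\Phi(Z(z)v)+\bar w\big).
\]
Let $h$ correspond to $\Phi$ in Proposition~\ref{prop:hide}. The system $g(z)=S_Nz+Eh(z)$ belongs to $\Sigma(\Z)$, and for $z\in\D$,
\[
\|\dot x-g(z)\|\le(\eta+\eta+\mu')\|z\|=\mu\|z\| .
\]
By Remark~\ref{rmk:local}, $(x,\xi)$ has the properties listed in Definition~\ref{def:cert}. They pass to $(\bar x,\xi,x^\perp)$, because $\bar x=E^\top x$, $x^\perp=(I-EE^\top)x$ and $\|\bar z\|\le\|z\|$.

The controller \eqref{eq:smallctrl} does not depend on $\Phi$. Hence the expansion of order $r$ certifies $(R,\mu')$ for the small ring, contrary to the hypothesis.
\end{proof}

\begin{theorem}\label{thm:ring}
Consider the rings \eqref{eq:ring} and a radius $R$. Suppose that $M_k<\infty$ exactly for $2\le k\le\bar k$, where $2\le\bar k\le\infty$. Call an admissible order $r$ \emph{successful} if, for some $\mu_0>0$, the expansion of order $r$ certifies $(R,\mu_0)$ for every ring size.
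\begin{itemize}
\item[(i)] If $r^*$ is the least successful order, then for all small $\mu>0$,
\[
T^*(R,\mu)=\Theta(N^{r^*})\quad\text{as }N\to\infty,
\]
and the Taylor dataset of order $r^*$ attains this rate.
\item[(ii)] If no order is successful, then for every $\mu>0$, $T^*(R,\mu)$ eventually exceeds every power of $N$. If moreover $\bar k<\infty$, it eventually exceeds $ce^{cN}$ for some $c>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $r$ be admissible and not successful, and let $\mu>0$. Then the expansion of order $r$ fails to certify $(R,\mu/2)$ for some ring size. Proposition~\ref{prop:reduction} gives
\begin{equation}\label{eq:fail}
T^*(R,\mu)>\mathcal B_r(c,N)\quad\text{for all large }N .
\end{equation}
This proves (ii), since the order $\bar k-1$ is terminal when $\bar k<\infty$, and all orders are admissible otherwise.

In (i), the upper bound for $\mu<\mu_0$ follows from Proposition~\ref{prop:upper}(i) and \eqref{eq:size}. If $r^*\ge2$, the lower bound is \eqref{eq:fail} with $r=r^*-1$. If $r^*=1$, consider a dataset with fewer than $n$ points, and a unit vector $v$ orthogonal to all the sampled states. The system $g(z)=S_Nz+\alpha vv^\top x$ is consistent for every $\alpha\in\R$. For large $\alpha$, it satisfies $v^\top g(z)>0$ whenever $v^\top x=R$ and $\|z\|\le\kappa R$. As in the proof of Proposition~\ref{prop:lower}, no controller $(R,\mu)$-stabilizes it. Thus $T^*(R,\mu)\ge n\ge N$.
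\end{proof}

\subsection{The cost of a larger radius}

We now evaluate the bounds for two priors with all derivatives bounded. For $M,\ell>0$, they are
\begin{align}
M_k&=M\ell^{2-k},\label{eq:trig}\\
M_k&=M(k-2)!\,\ell^{2-k}.\label{eq:analytic}
\end{align}
The \emph{trigonometric-type} bounds \eqref{eq:trig} are typical of sines and cosines with frequency at most $1/\ell$. The \emph{analytic} bounds \eqref{eq:analytic} are Cauchy's estimates for a radius of analyticity $\ell$.

\begin{lemma}\label{lem:omega}
Let $60\ell\le R<\varrho/\kappa$.
\begin{itemize}
\item[(i)] Under \eqref{eq:trig}, $\omega_r(\kappa R)\le M\ell^2$ for $r=\lfloor3\kappa R/\ell\rfloor$, and $\omega_r(R)\ge\frac12M\ell R\sqrt{R/(8\ell)}$ for some $r\ge R/(8\ell)$.
\item[(ii)] Under \eqref{eq:analytic}, $\omega_r(\kappa R)\le M\ell^2$ for $r=\lfloor e^{6\kappa R/\ell}\rfloor$, and $\omega_r(R)\ge MR^2/16$ for $r=\lceil e^{R/(2\ell)}\rceil$.
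\end{itemize}
\end{lemma}

The proof is given in \ref{app:omega}.

\begin{theorem}\label{thm:laws}
Given $M,\ell,L,\mu>0$ and $\kappa$, there is $R_0$ with the following property. Let $R_0\le R<\varrho/\kappa$, and let $n$ be large in terms of these constants, $R$ and $\varrho$. Let $f$ satisfy Assumption~\ref{ass:plant}, and suppose that some controller $(R,\mu)$-stabilizes $f$. Then $T^*=T^*(R,\mu/2)$ satisfies
\begin{align*}
n^{R/(8\ell)}&\le T^*\le(d+1)^{3\kappa R/\ell}&&\text{under \eqref{eq:trig}},\\
n^{\exp(R/(2\ell))}&\le T^*\le(d+1)^{\exp(6\kappa R/\ell)}&&\text{under \eqref{eq:analytic}}.
\end{align*}
Taylor datasets achieve the upper bounds.
\end{theorem}

\begin{proof}
The upper estimates in Lemma~\ref{lem:omega} are constant in $R$, and the lower estimates grow faster than $R$. For $R\ge R_0$, with $R_0$ large enough, they imply \eqref{eq:small} and \eqref{eq:large}, respectively. Proposition~\ref{prop:upper}(ii) and \eqref{eq:size} give the upper bounds. Proposition~\ref{prop:lower} gives $T^*>cn^{r+1}$, which is at least $n^r$ once $n\ge1/c$.
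\end{proof}

For $m\le n$, the two laws read $T^*=n^{\Theta(R)}$ and $T^*=n^{\exp(\Theta(R))}$. Under \eqref{eq:analytic}, the Taylor series need not converge at distance $R$. What certifies the radius is the set $\Sigma_r$, that is, the Taylor coefficients together with the prior bounds.

\section{Examples}\label{sec:example}

\subsection{A ring of unstable agents}

Let $\kappa=\varrho=3$ and $R<1$, and consider the ring
\[
\dot x_i=\tfrac34x_i+(x_{i+1}-2x_i+x_{i-1})+u_i .
\]
With a known model, $u=-2x$ stabilizes it globally.

Suppose first that $M_2=1$ is the only finite bound. Under $u=-2x$ we have $\|z\|=\sqrt5\|x\|$, and every system in $\Sigma_1$, perturbed as in \eqref{eq:inclusion}, satisfies
\[
\tfrac{d}{dt}\|x\|\le\big(-\tfrac54+\tfrac52\|x\|+\sqrt5\mu\big)\|x\|\quad\text{on }\D .
\]
Hence $2N$ local samples certify every $R<1/2$ with a small margin that is independent of $N$. On the other hand, for $N=1$ the set $\Sigma_1$ contains
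\begin{equation}\label{eq:bad}
\dot x=\tfrac34x+u+\tfrac12(x^2+u^2)\ge\tfrac12\big(x-\tfrac12\big)(x+2).
\end{equation}
No input brings this system back from $x>1/2$. By Theorem~\ref{thm:ring}(ii), every $R>1/2$ requires exponentially many samples. A first-order expansion, a linear gain and a quadratic Lyapunov function, which are the ingredients of the first design in \cite{Guo2022}, thus reach the exact threshold.

Exponentially many samples also suffice. Given $\eta>0$, add to $\Z_1(\tau)$ a $\delta$-net of $\D$ with at most $(1+2\varrho/\delta)^{2N}$ points. For small $\tau$, Lemma~\ref{lem:jet} shows that a consistent $g$ satisfies $\|g(z)-f(z)\|\le\eta\|z\|+\|z\|^2/2$. In particular, $g-f$ is $(\eta+\varrho)$-Lipschitz on $\D$, so that $\|g-f\|\le(\eta+\varrho)\delta$. For $\delta=4\eta^2/(\eta+\varrho)$, the two estimates give $\|g(z)-f(z)\|\le2\eta\|z\|$. With $\eta$ small, $u=-2x$ is then certified.

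Suppose next that $M_2=M_3=1$ are the finite bounds. The system \eqref{eq:bad} is still allowed, so order one still fails for $R>1/2$. For the systems in $\Sigma_2$, the same feedback gives
\[
\tfrac{d}{dt}\|x\|\le\big(-\tfrac54+\tfrac{5\sqrt5}{6}\|x\|^2+\sqrt5\mu\big)\|x\|\quad\text{on }\D ,
\]
and $\frac{5\sqrt5}{6}(0.8)^2<1.2$. Hence $r^*=2$ for $1/2<R\le0.8$. Table~\ref{tab:ring} collects these conclusions.

\begin{table}[h]
\centering\small
\begin{tabular}{l c c}
\toprule
Finite bounds & $R<1/2$ & $1/2<R\le0.8$\\
\midrule
$M_2=1$ & $\Theta(N)$ & $e^{\Theta(N)}$\\
$M_2=M_3=1$ & $\Theta(N)$ & $\Theta(N^2)$\\
\bottomrule
\end{tabular}
\caption{The sample complexity $T^*(R,\mu)$ of the ring, for small $\mu>0$.}
\label{tab:ring}
\end{table}

\subsection{Coupled inverted pendulums}

Consider $N$ inverted pendulums coupled in a cycle,
\[
\ddot\vartheta_i=\sin\vartheta_i-\dot\vartheta_i+(\vartheta_{i+1}-2\vartheta_i+\vartheta_{i-1})+u_i .
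\]
The Euclidean norm of an entrywise product of vectors is at most the product of their norms. Hence $\|D^kf\|\le1$ for $k\ge2$, and Assumption~\ref{ass:plant} holds for \eqref{eq:trig} with $M=2$, $\ell=1$ and an $L$ independent of $N$. With a known model, a feedback of linear growth turns each equation into $\ddot\vartheta_i=-\vartheta_i-\dot\vartheta_i$. This feedback $(R,\mu)$-stabilizes the plant, with $\kappa$ and $\mu>0$ independent of $N$ and $R$. By Theorem~\ref{thm:laws}, a designer who knows only \eqref{eq:trig} needs $N^{\Theta(R)}$ samples to certify a large radius $R<\varrho/\kappa$ when $N$ is large. All of them can be taken arbitrarily close to the upright position.

\section{Conclusion}\label{sec:conclusion}

When only derivative bounds are known and the data are exact, sampling near the equilibrium is close to the best possible experiment in high dimension. For nonlinear plants that satisfy Assumption~\ref{ass:plant}, it loses at most a constant factor in the certified radius. For ring networks with linear true dynamics, it attains the optimal order of the sample complexity whenever that complexity is polynomial. A substantially larger certified region therefore calls for a higher order of expansion, with the bounds and samples that this requires, or for exponentially many samples, or for structural knowledge such as sparsity. The best constant in Theorem~\ref{thm:general}, matching upper bounds for noisy data, and tractable designs that use all the information in $\Sigma_r$ remain open.

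\begin{thebibliography}{99}

\bibitem{DePersis2020} C.~De Persis, P.~Tesi, Formulas for data-driven control: Stabilization, optimality, and robustness, IEEE Trans. Automat. Control 65 (2020) 909--924.

\bibitem{Waarde2020} H.~J. van Waarde, J.~Eising, H.~L. Trentelman, M.~K. Camlibel, Data informativity: A new perspective on data-driven analysis and control, IEEE Trans. Automat. Control 65 (2020) 4753--4768.

\bibitem{Guo2022poly} M.~Guo, C.~De Persis, P.~Tesi, Data-driven stabilization of nonlinear polynomial systems with noisy data, IEEE Trans. Automat. Control 67 (2022) 4210--4217.

\bibitem{Bisoffi2022} A.~Bisoffi, C.~De Persis, P.~Tesi, Data-driven control via Petersen's lemma, Automatica 145 (2022) 110537.

\bibitem{DePersis2023} C.~De Persis, M.~Rotulo, P.~Tesi, Learning controllers from data via approximate nonlinearity cancellation, IEEE Trans. Automat. Control 68 (2023) 6082--6097.

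\bibitem{Guo2022} M.~Guo, C.~De Persis, P.~Tesi, Data-driven stabilizer design and closed-loop analysis of general nonlinear systems via Taylor's expansion, arXiv:2209.01071 (2022).

\bibitem{Martin2021} T.~Martin, F.~Allg\"ower, Data-driven system analysis of nonlinear systems using polynomial approximation, arXiv:2108.11298 (2021).

\bibitem{Martin2023} T.~Martin, T.~B. Sch\"on, F.~Allg\"ower, Guarantees for data-driven control of nonlinear systems using semidefinite programming: A survey, Annu. Rev. Control 56 (2023) 100911.

\bibitem{Hoyos2026} J.~D. Hoyos, Z.~Lu, S.~Mou, Stability transfer for autonomous systems via higher-order Taylor-truncated Lyapunov certificates, arXiv:2610.17604 (2026).

\bibitem{Boffi2020} N.~M. Boffi, S.~Tu, N.~Matni, J.-J.~E. Slotine, V.~Sindhwani, Learning stability certificates from data, in: Conference on Robot Learning, 2020.

\bibitem{Koochakzadeh2026} A.~Koochakzadeh, J.~G. Makin, Sharp sample complexity for Lyapunov-based control of unknown systems, arXiv:2612.00518 (2026).

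\bibitem{Liu2026} J.~Liu, I.~Tabbara, H.~Sibai, E.~Mallada, On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity, arXiv:2607.18606 (2026).

\bibitem{Tsiamis2022} A.~Tsiamis, I.~Ziemann, M.~Morari, N.~Matni, G.~J. Pappas, Learning to control linear systems can be hard, in: Conference on Learning Theory, 2022.

\bibitem{Vybiral2014} J.~Vyb\'iral, Weak and quasi-polynomial tractability of approximation of infinitely differentiable functions, J. Complexity 30 (2014) 48--55.

\bibitem{Novak2009} E.~Novak, H.~Wo\'zniakowski, Approximation of infinitely differentiable multivariate functions is intractable, J. Complexity 25 (2009) 398--404.

\bibitem{Hinrichs2014} A.~Hinrichs, E.~Novak, M.~Ullrich, H.~Wo\'zniakowski, The curse of dimensionality for numerical integration of smooth functions II, J. Complexity 30 (2014) 117--143.

\bibitem{Krieg2019} D.~Krieg, Uniform recovery of high-dimensional $C^r$-functions, J. Complexity 50 (2019) 116--126.

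\bibitem{Mayer2015} S.~Mayer, T.~Ullrich, J.~Vyb\'iral, Entropy and sampling numbers of classes of ridge functions, Constr. Approx. 42 (2015) 231--264.

\bibitem{Ghorbani2021} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, A.~Montanari, Linearized two-layers neural networks in high dimension, Ann. Statist. 49 (2021) 1029--1054.

\bibitem{Bamieh2002} B.~Bamieh, F.~Paganini, M.~A. Dahleh, Distributed control of spatially invariant systems, IEEE Trans. Automat. Control 47 (2002) 1091--1107.

\bibitem{Barron1993} A.~R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inform. Theory 39 (1993) 930--945.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:remainder}}\label{app:remainder}

For unit vectors $y\in\R^p$ and $y'\in\R^q$, the function $t\mapsto y'^\top\Phi(ty)$ belongs to $\Rem_r^{1,1}$. This gives \eqref{eq:env}. Inequality \eqref{eq:flat} is Taylor's formula for $D^k\Phi$.

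Let $0<t\le t'\le\varrho$, $\alpha=t'/t$ and $\phi\in\Rem_r^{1,1}$. On $[-\varrho,\varrho]$, the $k$th derivative of $\alpha^2\phi(\cdot/\alpha)$ is bounded by $\alpha^{2-k}M_k\le M_k$ for $k\ge2$. This function therefore belongs to $\Rem_r^{1,1}$, and $\omega_r(t')\ge\alpha^2\omega_r(t)$. \qed

\section{Proof of Lemma \ref{lem:moment}}\label{app:moment}

By H\"older's inequality and scaling, it suffices to treat $W_1=\dots=W_s=W$ with $\|W\|_F=1$. After a rotation, $\|Ww\|^2=\sum_i\alpha_iw_i^2$ with $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. Jensen's inequality gives
\[
\int\|Ww\|^{2s}dw\le\int w_1^{2s}dw=\prod_{j=0}^{s-1}\frac{2j+1}{N+2j}.
\]
The numbers $1,3,\dots,2s-1$ have mean $s$, so their product is at most $s^s$. \qed

\section{Proof of Lemma \ref{lem:ring}}\label{app:ring}

For $\vartheta\in[0,\pi]$, let $S(\vartheta)$ be the real system obtained by separating real and imaginary parts in
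\[
\dot{\hat x}=\sum_{|j|\le j_0}e^{\mathrm ij\vartheta}(A_j\hat x+B_j\hat u).
\]
Its matrix is continuous in $\vartheta$. For $\vartheta\in\{0,\pi\}$ it consists of two identical decoupled halves. In the real orthonormal Fourier basis, the ring of size $N$ is the direct sum of the systems $S(2\pi l/N)$ with $0<2\pi l/N<\pi$, of one half of $S(0)$ and, for even $N$, of one half of $S(\pi)$.

Let $\vartheta_1,\dots,\vartheta_s\in[0,\pi]$ be the frequencies that occur for the ring of size $N_1$. Choose disjoint open intervals $I_1,\dots,I_s\subset(0,\pi)$ such that $\|S(\vartheta)-S(\vartheta_i)\|\le\eta$ on $I_i$. For some $c_0>0$ and all large $N$, each $I_i$ contains at least $N'=\lceil c_0N\rceil$ frequencies $2\pi l/N$. For each $i$, replace $N'$ of the corresponding blocks by $S(\vartheta_i)$, and call the result $S^\circ$. The blocks are decoupled, so $\|S_N-S^\circ\|\le\eta$.

Taking one modified block for each $i$, or one half of it if $\vartheta_i\in\{0,\pi\}$, gives the ring of size $N_1$ in its Fourier basis. Thus $S^\circ$ contains $N'$ decoupled copies of that ring. Undo the Fourier transform in each copy, and let the states and inputs of the copies be the columns of $X$ and $U$. \qed

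\section{Proof of Lemma \ref{lem:jet}}\label{app:jet}

All constants implied by $O(\cdot)$ below are independent of $g$ and $\tau$. Let $P$ be the Taylor polynomial of order $r$ of $g-f$. Then
\begin{equation}\label{eq:taylorgf}
\|(g-f-P)(z)\|\le2M_{r+1}\|z\|^{r+1}\quad\text{on }\D .
\end{equation}
As $g-f$ vanishes on $\Z_r(\tau)\cup\{0\}$, we get $P(\tau\alpha)=O(\tau^{r+1})$ for all $\alpha\in\mathbb Z^d_{\ge0}$ with $\sum_i\alpha_i\le r$. The values at these points $\alpha$ determine a polynomial of degree at most $r$, because the basis $\prod_i\binom{z_i}{\alpha_i}$ has a triangular evaluation matrix with unit diagonal. The coefficients of $P(\tau\,\cdot)$ are therefore $O(\tau^{r+1})$, and those of $P$ are $O(\tau)$.

It follows that $g-P\in(1+\theta)\F$ with $0\le\theta=O(\tau)$. For $\theta\le1/2$, let
\[
g_0=(1-2\theta)(g-P)+2\theta f .
\]
Its Taylor polynomial of order $r$ is that of $f$. Since $2f\in\F$ and $(1-2\theta)(1+\theta)+\theta\le1$, we have $g_0\in\Sigma_r$. Finally,
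\[
g-g_0=P+2\theta(g-f-P).
\]
By $P(0)=0$ and \eqref{eq:taylorgf}, this is $O(\tau)\|z\|$ on $\D$. \qed

\section{Proof of Lemma \ref{lem:omega}}\label{app:omega}

Write $\phi(t)=M\int_0^t(t-s)\psi(s)\,ds$ with $\psi$ smooth. Then $\phi\in\Rem_r^{1,1}$ exactly when $\psi$ has a zero of multiplicity at least $\nu=r-1$ at the origin and, on $[-\varrho,\varrho]$ and for all $j\ge0$, $|\psi^{(j)}|\le\ell^{-j}$ in case (i) or $|\psi^{(j)}|\le j!\,\ell^{-j}$ in case (ii).

(i) For $r+1>3\kappa R/\ell$, inequality \eqref{eq:flat} and $k!\ge(k/e)^k$ give
\[
\omega_r(\kappa R)\le M\ell^2\frac{(\kappa R/\ell)^{r+1}}{(r+1)!}\le M\ell^2(e/3)^{r+1}\le M\ell^2 .
\]
Since $R\ge60\ell$, there is an even $\nu$ with $R/(8\ell)\le\nu\le R/(2\pi\ell)$. Take $\psi(t)=\sin^\nu(t/(\nu\ell))\ge0$. This is a sum of complex exponentials with frequencies at most $1/\ell$, and the moduli of the coefficients add up to one. Hence $|\psi^{(j)}|\le\ell^{-j}$. As $\cos^\nu s\ge1-\nu s^2/2\ge1/2$ for $|s|\le\nu^{-1/2}$, the integral of $\psi$ over $[0,\pi\nu\ell]\subset[0,R/2]$ is at least $\ell\sqrt\nu$. Therefore $\phi(R)\ge\frac12MR\ell\sqrt\nu$.

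(ii) The derivative bounds show that $\psi$ extends holomorphically from $[-\varrho,\varrho]$ to the open $\ell$-neighborhood of this interval, with $|\psi|\le2$ within distance $\ell/2$ of it. Let $m_j$ be the maximum of $|\psi|/2$ on the disc with center $j\ell/8$ and radius $\ell/8$. Schwarz's lemma gives $m_0\le4^{-\nu}$. For $0\le j\ell/8\le\varrho$, Hadamard's three circles theorem with center $j\ell/8$ and radii $\ell/8$, $\ell/4$, $\ell/2$ gives $m_{j+1}\le m_j^{1/2}$. With $\alpha=\kappa R/\ell\ge60$, it follows that $|\psi|\le2\cdot4^{-\nu256^{-\alpha}}$ on $[0,\kappa R]$, and so
\[
\omega_r(\kappa R)\le M\ell^2\alpha^2\,4^{-\nu256^{-\alpha}} .
\]
For $r=\lfloor e^{6\alpha}\rfloor$ we have $\nu256^{-\alpha}\ge(3/2)^\alpha-1\ge\alpha$, so the right-hand side is at most $M\ell^2$.

For the lower bound, take $\psi(t)=\tanh^\nu(\pi t/(4\ell))$. Since $|\tanh s|\le1$ for $|\mathrm{Im}\,s|\le\pi/4$, Cauchy's estimates give $|\psi^{(j)}|\le j!\,\ell^{-j}$ on $\R$. For $r=\lceil e^{R/(2\ell)}\rceil$ and $t\ge R/2$, the inequality $\tanh s\ge1-2e^{-2s}$ yields
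\[
\psi(t)\ge1-2\nu e^{-\pi R/(4\ell)}\ge1/2 .
\]
As $\psi\ge0$ on $[0,R]$, we obtain $\phi(R)\ge MR^2/16$. \qed

\end{document}
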